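# Smoothness-Free Uncertainty Quantification for Black-Box Estimates of Spatially Varying Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially varying coefficient models are increasingly fitted by deep networks whose intervals carry no frequentist guarantee. Split conformal prediction repairs intervals for the response, but the coefficient surfaces are never observed and supply no calibration scores. This article determines when $n$ held-out observations can calibrate intervals for a slope surface, and at what cost. We assume that sites are independent and uniform on a square, and that the covariates are bounded and vary randomly at each site. Their moments up to order four, given the site and the noise, must be known to accuracy $\zeta$. Around any fitted surface we construct intervals with finite-sample coverage at a random site, with no smoothness condition on the surfaces and no moment condition on the noise. We then compare their length with that of an oracle that knows the distribution of the fitting error. For Gaussian noise, small $\zeta$ and bounded fitting errors of Sobolev smoothness $s\ge1/2$, the excess length has order

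$$(n^{-1/2}+\zeta)^{\varrho/2}+(n\log n)^{-s/(2s+2)},$$

and no valid procedure does better. The exponent $\varrho\in[0,1]$ is a rational number determined by the covariate support and the slope. It vanishes exactly when the covariates lie on an ellipsoid, possibly degenerate, that constrains the slope's direction. In particular, valid intervals can shrink for a covariate with three levels and cannot shrink for a binary one.

## 1 Introduction

A spatially varying coefficient (SVC) model lets the effect of each predictor change over a region (Gelfand et al., 2003). With $X=(1,X_1,\dots,X_J)^\top$ recorded at a site $U\in\mathcal D=[0,1]^2$, it reads

$$Y=X^\top\beta^*(U)+\epsilon .\tag{1}$$

The scientific conclusions are drawn from the slope surfaces $\beta_j^*$, so these are the quantities that most need error bars.

Jeon, Scheffler and Guhaniyogi (2026) fit (1) to a data set of a million sites with a hierarchical variational autoencoder, GeoVAE. They note that variational intervals can be too narrow, and they correct their response intervals by split conformal prediction (Vovk et al., 2005; Lei et al., 2018). Their conclusions about the effect of urban land cover rest on credible intervals for a slope, which receive no such correction.

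We ask whether one is possible. Given any fitted $\hat\beta$ and a held-out sample, we seek short sets $\hat C(u)$ such that

$$\Pr\{c^\top\beta^*(U)\in\hat C(U)\}\ge1-\gamma\tag{2}$$

at a new random site, for every $\beta^*$. Here $c$ is a unit vector with intercept entry $c_0=0$, such as the $j$th coordinate vector.

A small example shows why the covariates matter. Let $X_1\in\{-1,1\}$, and suppose the residuals look like $N(0,\tau^2)$ noise. The fit may be perfect. Alternatively, the noise may have variance $\tau^2/2$ while the slope error oscillates on a fine scale through $N(0,\tau^2/2)$ values. The data cannot separate these explanations. If $X_1$ also takes the value $0$, the residual variance at that level separates them.

### 1.1 Existing Approaches

Theory for SVC estimation typically assumes smooth surfaces (Mu et al., 2018; Guhaniyogi et al., 2022). Coverage averaged over locations, as in (2), goes back to Wahba (1983). Hall and Horowitz (2013) and Cai et al. (2014) obtain related guarantees under smoothness conditions. Armstrong et al. (2022) obtain asymptotic average coverage from approximately Gaussian estimates with known or estimable variances.

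Without such conditions, most results are negative. Barber (2020) shows that distribution-free intervals for a regression function at a random point cannot shrink when the features are nonatomic. Tao et al. (2026) prove an impossibility theorem for individual effects of a binary treatment. Zheng et al. (2026) give valid regions for latent variables by inverting a prediction set for the response, but these regions are not designed to shrink.

The closest positive result concerns identification. In the random coefficient model of Hildreth and Houck (1968), Hermann and Holzmann (2021) show that a product support with three levels per covariate identifies the coefficient covariance matrix. They also note that semidefinite programs give its identified bounds when a covariate is binary. Our construction starts from these observations.

### 1.2 Our Contribution: Calibration of Coefficient Intervals

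All results assume independent uniform sites and bounded, nondegenerate covariates with approximately known conditional moments (Assumptions 1–3).

**(A) Finite-sample coverage.** We construct intervals $c^\top\hat\beta(u)\pm\hat w$ that satisfy (2) for all measurable surfaces, with no moment condition on the noise.

**(B) Oracle length.** With sub-Gaussian noise and bounded fitting error, $\hat w$ is at most a quantile of the unobserved slope error, with leading constant one, plus an explicit remainder.

**(C) The exact order of the cost.** For Gaussian noise and Sobolev smoothness $s\ge1/2$, this remainder is minimax among all set-valued procedures. This includes its logarithmic factor and its dependence on $\zeta$. The procedure does not use $s$.

**(D) A classification of designs.** One semidefinite program on the covariate support decides whether intervals can shrink and how fast. With a known design, the best attainable rates are exactly $n^{-r}$ for rational $r\in[0,1/4]$.

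Several tools are borrowed. Risk estimation and its $n^{-1/4}$ barrier appear in Li (1989) and Robins and van der Vaart (2006). The $n\log n$ effect and its lower-bound method come from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). The product in (5) is a Poisson estimator (Beskos et al., 2006). Hiding randomness in a fine spatial scale follows the idea of Barber (2020). Fractional exponents in semidefinite error bounds were studied by Sturm (2000).

Section 2 gives the procedure and Section 3 the theorems. Section 4 applies them to common designs, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Residuals as a Random Coefficient Model

We condition on the training data throughout. Let $e_0,\dots,e_J$ be the coordinate vectors and put

$$\Delta=\beta^*-\hat\beta,\qquad B=\Delta(U)+\epsilon e_0,\qquad \theta=c^\top B=c^\top\Delta(U).$$

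The residual is $R=Y-X^\top\hat\beta(U)=X^\top B$. Our task is to bound a quantile of $|\theta|$ from $n$ copies of $(U,X,R)$.

The covariates lie in a known compact set $\mathcal X\subset\{1\}\times\mathbb R^J$ on which $|x|\le K$. Write $\|\cdot\|$ for the Frobenius norm. Let $\mathcal S=\operatorname{span}\{xx^\top:x\in\mathcal X\}$, and let $\mathsf P$ be the orthogonal projection onto $\mathcal S$. Two symmetric matrices have the same projection exactly when their quadratic forms agree on $\mathcal X$.

The analyst supplies working laws $P_u$ on $\mathcal X$ and a tolerance $\zeta\in[0,1]$ for their error. Define

$$\Sigma_u=\int xx^\top dP_u,\qquad \mathcal M_u(H)=\int(x^\top Hx)\,xx^\top dP_u\quad(H\in\mathcal S).$$

Let $\kappa\in(0,1]$ be a lower bound for the eigenvalues of all $\Sigma_u$ and $\mathcal M_u$, and set $A=K^2/\kappa$.

### 2.2 The Calibration Procedure

We split $\theta$ into its average over a small cell and a remainder. The distribution of the cell averages is estimated by deconvolution. The remainder may oscillate arbitrarily fast, and we bound it through the dependence of $R^2$ on $X$.

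Fix $0<\gamma\le1/2$ and $0<\eta<\gamma/9$. For $k$ a power of four, divide $\mathcal D$ into $k$ congruent squares, called $k$-cells. Put $m=\lfloor n/3\rfloor$, $\lambda=n/8$ and $k_0=\sqrt n\log n$. Let $k_1$ and $k_2$ be the largest powers of four not exceeding $n/\log^3n$ and $\lambda$, respectively. For $k\in\mathcal K=\{4,16,\dots,k_1\}$ set

$$\ell_k=1+|\log(k/k_0)|,\qquad \delta=\zeta+(\eta n)^{-1/2},\qquad\delta_k=\zeta+\ell_k(\eta n)^{-1/2}.$$

Take three disjoint subsamples $I_1,I_2,I_3$ of size $m$, and draw an independent $N\sim\text{Poisson}(\lambda)$. If $n<2000$ or $N>m$, return $\hat w=\infty$.

#### 2.2.1 Clipping and Scale

Let $T=1+2\sqrt A\max_{i\in I_1}|R_i|$, and let $\tilde R$ be $R$ clipped to $[-T,T]$. Define

$$\hat\sigma^4=\frac{2k_1}{m}\max_{k_1\text{-cells }g}\Big\{\sum_{i\in I_2}\tilde R_i^4\,1(U_i\in g)+T^4\log\frac{k_1}{\eta}\Big\},\qquad\Lambda=A^3\hat\sigma^2 .$$

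Sums and products below use the first $N$ observations of $I_3$, through

$$V_i=\Sigma_{U_i}^{-1}X_i\tilde R_i,\qquad W_i=\mathcal M_{U_i}^{-1}(X_iX_i^\top)\tilde R_i^2 .$$

#### 2.2.2 Variation Within Cells

Let $\hat W=\lambda^{-1}\sum_iW_i$ and

$$\hat Q_k=\frac{k}{\lambda^2}\sum_{i\ne l}V_iV_l^\top\,1(U_i,U_l\text{ share a }k\text{-cell}).$$

Solve the semidefinite program

$$\hat\rho=\max\big\{c^\top Mc:\ M\succeq0,\ \|\mathsf PM-\hat W+\mathsf P\hat Q_{k_2}\|\le30\Lambda\delta\big\},\tag{3}$$

with $\hat\rho=0$ if it is infeasible. Our bound for the mean square of the remainder is

$$\hat D_k=\big\{\hat\rho+c^\top(\hat Q_{k_2}-\hat Q_k)c+60\Lambda\delta_k\big\}_+ .\tag{4}$$

#### 2.2.3 Distribution of the Cell Averages

Let $\chi(t)$ equal $1-6t^2+6|t|^3$ for $|t|\le1/2$ and $2(1-|t|)_+^3$ otherwise. This Parzen window is the characteristic function of a centered variable with variance $12$. Set $b_k^2=2A^2\hat\sigma^2k/(\lambda\log k)$ and

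$$\hat\psi_k(t)=\frac1k\sum_{k\text{-cells }g}\ \prod_{i:U_i\in g}\Big(1+\frac{\mathrm itk}{\lambda}c^\top V_i\Big),\qquad \hat G_k(w)=\frac1\pi\int_{\mathbb R}\frac{\sin wt}{t}\chi(b_kt)\hat\psi_k(t)\,dt.\tag{5}$$

#### 2.2.4 The Calibrated Interval

Put $r_k=2\ell_kk^{-1/4}\eta^{-1/2}$ and $a_k=\{(\hat D_k+12b_k^2)/\eta\}^{1/2}$. With $\inf\emptyset=\infty$, let

$$w_k=\inf\{w\ge0:1-\hat G_k(w)+r_k+12A^2\delta^2\le\gamma-7\eta\},\qquad \hat w=\min_{k\in\mathcal K}(w_k+a_k).$$

The interval is $\hat C(u)=[c^\top\hat\beta(u)-\hat w,\ c^\top\hat\beta(u)+\hat w]$.

To keep the spatial shape of a credible band, first divide each residual by a positive function of the site, such as the GeoVAE posterior standard deviation. Then $\hat w$ is a calibrated multiplier for that function.

## 3 Theoretical Study

### 3.1 Notations

We write $\|\cdot\|_r$ for the $L^r$ norm over a new observation, $\Pi_k$ for conditional expectation given the $k$-cell of $U$, and $|\hat C|$ for Lebesgue measure. The oracle half-width at level $\alpha$ is

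$$q(\alpha)=\min\{w\ge0:\Pr(|\theta|>w)\le\alpha\}.$$

Split conformal prediction would estimate this quantile if the slope could be observed. The design enters through the modulus

$$\omega(t)=\max\{c^\top Mc:\ M\succeq0,\ \|\mathsf P(M-e_0e_0^\top)\|\le t\}.\tag{6}$$

This is the largest slope variance that can pass for unit noise, up to tolerance $t$.

### 3.2 Assumptions

**Assumption 1 (Sampling).** The calibration triples $(U_i,X_i,\epsilon_i)$ and the new triple are i.i.d. and follow (1). The site $U$ is uniform on $\mathcal D$, and $\beta^*$ and $\hat\beta$ are measurable.

**Assumption 2 (Bounded, nondegenerate covariates).** We have $X\in\mathcal X$, and the working laws form a probability kernel satisfying the eigenvalue bound $\kappa$ of Section 2.1.

**Assumption 3 (Design accuracy).** We have $E\Gamma^2\le\zeta^2$, where

$$\Gamma=\Big\|E[X^{\otimes4}\mid U,\epsilon]-\int x^{\otimes4}dP_U\Big\|.$$

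**Assumption 4 (Tails, used only to bound length).** For some $\sigma_0>0$, almost surely $E[\epsilon\mid U]=0$ and $E[\exp(|B|^2/\sigma_0^2)\mid U]\le2$.

Since $X_0=1$, Assumption 3 also controls moments of order below four. It holds with $\zeta=0$ when $X$ has law $P_U$ given $(U,\epsilon)$. The noise may be heavy-tailed and may change with location. A spatially correlated noise field that is independent of the calibration draws can be conditioned on and absorbed into the intercept. For small $\zeta$, Assumptions 2 and 3 exclude covariates that are deterministic functions of the site.

A possibly randomized, set-valued procedure is *valid* if (2) holds under every law satisfying Assumptions 1–3.

### 3.3 Main Calibration Results

**Theorem 3.1 (Coverage).** *Under Assumptions 1–3, for every $n$,*

$$\Pr\{\hat w\ge q(\gamma-6\eta)\}\ge1-6\eta .$$

*In particular, the procedure of Section 2 is valid.*

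**Theorem 3.2 (Oracle inequality).** *Let Assumptions 1–4 hold, with $\eta\ge1/\log n$ and $\zeta\le\sqrt\eta/(10A)$. Put $h_n=\|\Delta-\Pi_{k_2}\Delta\|_2^2$. There are $C$ and $n_0$, depending only on $(\gamma,K,\kappa,\sigma_0)$, such that for $n\ge n_0$, with probability at least $1-7\eta$,*

$$\hat w\le q(\gamma-9\eta)+\frac C\eta\Big[\omega(n^{-1/2}+\zeta+h_n)^{1/2}+\min_{k\in\mathcal K,\,k\ge k_0}\Big\{\|\theta-\Pi_k\theta\|_2+\sqrt{\frac{k}{n\log n}}\Big\}\Big].$$

*If $cc^\top\in\mathcal S$, the term $h_n$ can be deleted.*

In the last case, roughness of the intercept and of the other slopes has no effect on the bound. The modulus is unavoidable even when the fit is perfect.

**Theorem 3.3 (Lower bound at a perfect fit).** *Let Assumptions 1 and 2 hold with $\Delta=0$, $X\mid U\sim P_U$, and $\epsilon\sim N(0,\tau^2)$ independent of $(U,X)$, where $\tau>0$. There is $C$, depending only on $(J,K,\eta)$, such that for every $n$ every valid procedure satisfies*

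$$\Pr\big\{|\hat C(U)|\ge C^{-1}\tau\,\omega(n^{-1/2}+\zeta)^{1/2}\big\}\ge1-\gamma-\eta .$$

**Theorem 3.4 (The design exponent).** *Under Assumption 2, there is a rational $\varrho=\varrho(\mathcal X,c)\in[0,1]$ such that $\omega(t)\asymp t^\varrho$ on $(0,1]$. Moreover:*

1. *$\varrho=0$ if and only if some matrix $L$ satisfies $Lc\ne0$ and $|Lx|=1$ for all $x\in\mathcal X$.*
2. *$\varrho=1$ if $cc^\top\in\mathcal S$. This holds whenever $\mathcal X$ contains three points on a line with direction $c$.*
3. *Let $\mathcal X=\{(1,z,\dots,z^J)^\top:z\in\mathcal Z\}$ and $c=e_j$ with $1\le j\le J$. Then $\varrho=j/J$ if $\mathcal Z$ has at least $2J+1$ points, and $\varrho=0$ otherwise.*

Let $\mathcal F_s$ consist of the laws satisfying Assumptions 1–3 with $\|\Delta\|_{H^s(\mathcal D)}\le1$, $\sup|\Delta|\le1$, and $\epsilon\sim N(0,\tau^2)$ independent of $(U,X)$. Define the excess length $\mathcal E=|\hat C(U)|-2q(\gamma-9\eta)$ and the rate

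$$\mathcal R_n=(n^{-1/2}+\zeta)^{\varrho/2}+(n\log n)^{-s/(2s+2)} .$$

**Theorem 3.5 (Minimax excess length).** *Fix $\mathcal X,c,\kappa,\tau,\gamma,\eta$. Let $s\ge1/2$, or let $s>0$ if $\varrho=1$. There is $C$ such that, for all large $n$ and all $\zeta\le\sqrt\eta/(10A)$:*

1. *The procedure of Section 2 satisfies $\Pr(\mathcal E\le C\mathcal R_n)\ge1-7\eta$ under every law in $\mathcal F_s$.*
2. *Every valid procedure satisfies $\Pr(\mathcal E\ge\mathcal R_n/C)\ge1-\gamma-\eta$ under some law in $\mathcal F_s$.*

## 4 Implications for Common Designs

For $\zeta=O(n^{-1/2})$, the theorems give the shortest possible valid intervals at a perfect fit with Gaussian noise.

| Covariates | Slope | Optimal length |
|---|---|---|
| One covariate with at least three levels | $\beta_1$ | $n^{-1/4}$ |
| $(z,z^2)$, with at least five levels of $z$ | $\beta_1$ | $n^{-1/8}$ |
| $(z,\dots,z^J)$, with at least $2J+1$ levels | $\beta_j$ | $n^{-j/(4J)}$ |
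| Binary $X_j$, with any other covariates | $\beta_j$ | does not shrink |
| $(\cos z,\sin z)$, as for terrain aspect | either | does not shrink |

For the last two rows, take $Lx=2x_j-1$ and $Lx=(x_1,x_2)^\top$ in Theorem 3.4.

**Land cover.** The urban indicator of Jeon et al. (2026) is binary. Even if it were assigned at random with known probabilities, no valid intervals for its slope could shrink. Shrinking intervals for that surface need further assumptions, for example on smoothness or on the noise level.

**Arbitrary surfaces.** Suppose $\varrho>0$ and $\zeta=0$. Fix $\eta$ and any law satisfying Assumptions 1–4. Since $\Pi_k\Delta\to\Delta$ in $L^2$, the remainder in Theorem 3.2 tends to zero, with no smoothness at all.

**When calibration is asymptotically free.** Suppose $\varrho=1$, $0<s<1$ and $\zeta=O(n^{-1/2})$, and take $\eta=1/\log\log n$. On $\mathcal F_s$ the remainder in Theorem 3.2 is $O(\mathcal R_n\log\log n)=o(n^{-s/(2s+2)})$. This is below the usual minimax rate for estimating the surface. Hence, if $q(\gamma)\gtrsim n^{-s/(2s+2)}$, then with probability tending to one

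$$q(\gamma-6\eta)\le\hat w\le\{1+o(1)\}\,q(\gamma-9\eta).$$

**Unknown covariate law.** Suppose $X$ is independent of $(U,\epsilon)$. Let $P_u$ be the empirical law of $n$ further covariate vectors, and return $\hat w=\infty$ if it admits no $\kappa>0$. By Chebyshev's inequality, Assumption 3 holds with $\zeta=K^4(\eta n)^{-1/2}$ with probability at least $1-\eta$. Coverage is then at least $1-\gamma-\eta$ without knowledge of the covariate law.

## 5 Conclusion and Future Work

Under Assumptions 1–3, held-out data can calibrate intervals for an unobserved slope surface. The covariate support determines whether those intervals can shrink, and Theorem 3.5 gives the exact order of the cost.

The guarantee is an average over sites and does not hold at each fixed site. Our explicit constants are far too conservative for practical sample sizes, and we report no numerical study. Sharper constants are the natural next step. The minimax rate for $s<1/2$ with $0<\varrho<1$ remains open, as does the extension to higher-dimensional domains.

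## Appendix

### A.1 Auxiliary Results

**Lemma A.1.** *The maximum in (6) is attained. The function $\omega$ is nondecreasing, concave and continuous at zero. Also $\omega(t)\ge t$, and $\omega(at)\le a\omega(t)$ for $a\ge1$.*

*Proof.* A feasible $M$ satisfies $|x^\top Mx-1|\le K^2t$ on $\mathcal X$. Thus $\kappa\operatorname{tr}M\le\operatorname{tr}(M\Sigma_u)\le1+K^2t$. Compactness gives attainment and continuity at zero. Convex combinations of feasible matrices give concavity, and concavity with $\omega(0)\ge0$ gives the last inequality. Finally, $e_0e_0^\top+tcc^\top$ is feasible. ∎

For the analysis, extend $I_3$ to an infinite i.i.d. sequence. Its first $N$ points $O_i$ form a Poisson process. The resulting half-width agrees with $\hat w$ unless $N>m$, in which case $\hat w=\infty$. For bounded complex $f$ and bounded real symmetric $F$, we use the standard identities (Last and Penrose, 2017)

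$$E\prod_i\{1+f(O_i)\}=e^{\lambda Ef},\qquad E\sum_{i\ne l}F(O_i,O_l)=\lambda^2EF,\tag{7}$$

$$\operatorname{Var}\sum_{i\ne l}F(O_i,O_l)=4\lambda^3E\{E(F\mid O_1)\}^2+2\lambda^2EF^2 .\tag{8}$$

Note also that $\sum_k\ell_k^{-2}\le\pi^2/3<4$.

Expectations and probabilities involving only a new observation hold the calibration data fixed. For that observation define

$$\mathcal G=\{\Gamma\le\kappa/2,\ K|B|\le T\},\qquad\tilde B=B1_{\mathcal G},\qquad\tilde\theta=c^\top\tilde B .$$

On $\mathcal G$ we have $\tilde R=R$.

**Lemma A.2.** *With probability at least $1-2\eta$ over $I_1$ and $I_2$,*

$$\Pr(\mathcal G^c)\le12A^2\delta^2,\qquad E[\tilde R^4\mid U\in g]\le\hat\sigma^4\ \text{ for all $k$-cells $g$ with }k\le k_1.\tag{9}$$

*Under Assumption 4 and $\eta\ge1/\log n$, also $\hat\sigma\le C(K,\kappa,\sigma_0)$ with probability at least $1-2/n$.*

*Proof.* Condition on $(U,\epsilon)$ with $\Gamma\le\kappa/2$ and $K|B|>T$. The variable $R^2/|B|^2$ lies in $[0,K^2]$ and has mean at least $\kappa/2$. It is therefore at least $\kappa/4$ with probability at least $1/(4A)$. When this happens, $|R|>\max_{I_1}|R_i|$. Hence

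$$\Pr(\mathcal G^c)\le4\zeta^2/\kappa^2+4A\Pr\big(|R|>\max_{I_1}|R_i|\big).$$

By exchangeability, the last probability has mean at most $1/(m+1)\le3/n$ over $I_1$. Markov's inequality gives the first bound in (9) with probability at least $1-\eta$.

Let $Z_1,\dots,Z_m\in[0,1]$ be i.i.d. with mean $z$. The bounds $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$ give

$$\Pr\Big(mz\ge2\sum Z_i+2y\Big)\le e^{-y},\qquad\Pr\Big(\sum Z_i\ge2mz+y\Big)\le e^{-y}.$$

Apply the first to $Z_i=T^{-4}\tilde R_i^41(U_i\in g)$ with $y=\log(k_1/\eta)$, and take a union bound over the $k_1$-cells. Coarser cells follow by averaging.

Under Assumption 4, $T\lesssim\sqrt{\log n}$ with probability at least $1-1/n$. The second inequality with $y=2\log n$ then gives $\hat\sigma^4\lesssim1+k_1\log^3n/n\lesssim1$, outside a further event of probability $1/n$. ∎

In the next three lemmas we fix $I_1$ and $I_2$ such that (9) holds. Put

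$$\mu=E[V\mid U,\epsilon],\qquad Q_k=E(\Pi_k\mu)(\Pi_k\mu)^\top,\qquad\tilde Q_k=E(\Pi_k\tilde B)(\Pi_k\tilde B)^\top .$$

**Lemma A.3.** *For every $k$,*

$$\|EW-\mathsf PE\tilde B\tilde B^\top\|\le6\Lambda\delta,\qquad\|Q_k-\tilde Q_k\|\le13\Lambda\delta,\qquad\|\Pi_k(\mu-\tilde B)\|_2^2\le13\Lambda\delta .$$

*Proof.* We have $|V|\le A|\tilde R|$ and $\|W\|\le A\tilde R^2$. On $\mathcal G$, $|B|^2\le2A\,E[\tilde R^2\mid U,\epsilon]$. Therefore $\|\mu\|_4\le\|V\|_4\le A\hat\sigma$ and $\|\tilde B\|_4\le\sqrt{2A}\,\hat\sigma$.

On $\mathcal G$,

$$\mu=\Sigma_U^{-1}E[XX^\top\mid U,\epsilon]B,\qquad E[W\mid U,\epsilon]=\mathcal M_U^{-1}E[(X^\top B)^2XX^\top\mid U,\epsilon].$$

Replacing the conditional law of $X$ by $P_U$ turns these into $B$ and $\mathsf P(BB^\top)$. The errors are at most $A\Gamma|B|$ and $A\Gamma|B|^2$.

Split according to $\mathcal G$. By Cauchy–Schwarz, the first quantity in the lemma is at most

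$$A\zeta\|\tilde B\|_4^2+A\hat\sigma^2\Pr(\mathcal G^c)^{1/2}\le6\Lambda\delta .$$

Similarly, Hölder's inequality gives

$$\|\mu-\tilde B\|_{4/3}\le A\zeta\|\tilde B\|_4+\|\mu\|_4\Pr(\mathcal G^c)^{1/2}\le5A^2\hat\sigma\delta .$$

Since $\Pi_k$ contracts every $L^r$, each of the other two quantities is at most $\|\mu-\tilde B\|_{4/3}(\|\mu\|_4+\|\tilde B\|_4)\le13\Lambda\delta$. ∎

Define

$$\bar\theta_k=c^\top\Pi_k\mu,\qquad D_k=E(\tilde\theta-\bar\theta_k)^2,\qquad M^\circ=E\tilde B\tilde B^\top-\tilde Q_{k_2}.$$

The matrix $M^\circ$ is the second moment matrix of $\tilde B-\Pi_{k_2}\tilde B$, so it is positive semidefinite.

**Lemma A.4.** *With probability at least $1-3\eta$, the matrix $M^\circ$ is feasible in (3) and, for all $k\in\mathcal K$,*

$$D_k\le\hat D_k\le D_k+(\hat\rho-c^\top M^\circ c)+120\Lambda\delta_k .$$

*Proof.* First, $E\|\hat W-EW\|^2=E\|W\|^2/\lambda\le8\Lambda^2/n$.

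Apply (7) and (8) entrywise to the symmetrization $F$ of $kV_1V_2^\top1(\text{same }k\text{-cell})$. It satisfies $EF=Q_k$ and

$$E\|E(F\mid O_1)\|^2\le E|V|^2|\Pi_kV|^2\le\|V\|_4^4,\qquad E\|F\|^2\le kE(\Pi_k|V|^2)^2\le k\|V\|_4^4 .$$

For $k\le\lambda$ it follows that $E\|\hat Q_k-Q_k\|^2\le48\Lambda^2/n$.

Write $v=\Lambda(\eta n)^{-1/2}$. By Chebyshev's inequality, each of the following three statements fails with probability at most $\eta$:

$$\|\hat W-EW\|\le3v;\qquad\|\hat Q_{k_2}-Q_{k_2}\|\le7v;\qquad\|\hat Q_k-Q_k\|\le14\ell_kv\ \text{ for all }k\in\mathcal K.$$

Suppose all three hold. Lemma A.3 gives $\|\mathsf PM^\circ-\hat W+\mathsf P\hat Q_{k_2}\|\le29\Lambda\delta$. Thus $M^\circ$ is feasible and $\hat\rho\ge c^\top M^\circ c$. By orthogonality,

$$D_k=\|\tilde\theta-\Pi_k\tilde\theta\|_2^2+\|c^\top\Pi_k(\tilde B-\mu)\|_2^2,\tag{10}$$

and the first term equals $c^\top(M^\circ+\tilde Q_{k_2}-\tilde Q_k)c$. Therefore

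$$|D_k-c^\top(M^\circ+\hat Q_{k_2}-\hat Q_k)c|\le39\Lambda\delta+(7+14\ell_k)v\le60\Lambda\delta_k .$$

Comparison with (4) finishes the proof. ∎

Let $\Xi$ be an independent variable with characteristic function $\chi$. Put $S_k=\bar\theta_k+b_k\Xi$ and $G_k(w)=\Pr(|S_k|\le w)$.

**Lemma A.5.** *With probability at least $1-\eta$, $\sup_{w\ge0}|\hat G_k(w)-G_k(w)|\le r_k$ for all $k\in\mathcal K$.*

*Proof.* By (7), the product for cell $g$ in (5) has mean $\exp(\mathrm itE[c^\top V\mid U\in g])$, which has modulus one. Its second absolute moment is

$$\exp\{t^2(k/\lambda)E[(c^\top V)^2\mid U\in g]\}\le k^{(b_kt)^2/2}.$$

Different cells are independent. Thus $\hat\psi_k(t)$ is unbiased for $Ee^{\mathrm it\bar\theta_k}$. For $|b_kt|\le1$, convexity of $x\mapsto k^{x/2}$ gives

$$\operatorname{Var}\hat\psi_k(t)\le k^{-1}\{k^{(b_kt)^2/2}-1\}\le(b_kt)^2k^{-1/2}.$$

By Fourier inversion, $G_k$ is the integral in (5) with $\hat\psi_k$ replaced by its mean. Minkowski's inequality yields

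$$\Big\{E\sup_w|\hat G_k(w)-G_k(w)|^2\Big\}^{1/2}\le\frac1\pi\int_{|t|\le1/b_k}b_kk^{-1/4}\,dt\le k^{-1/4}.$$

The total failure probability is at most $\sum_k\eta/(4\ell_k^2)\le\eta$. ∎

### A.2 Proofs of Calibration Results

**Proof of Theorem 3.1.** The event (9) and the events of Lemmas A.4 and A.5 hold together with probability at least $1-6\eta$. On their intersection, $E(\tilde\theta-S_k)^2=D_k+12b_k^2\le\eta a_k^2$, so

$$\Pr(|\tilde\theta-S_k|>a_k)\le\eta .\tag{11}$$

If $w_k$ is finite, continuity of $\hat G_k$ shows that it satisfies its defining inequality. Then

$$\Pr(|\theta|>w_k+a_k)\le\Pr(\mathcal G^c)+1-G_k(w_k)+\eta\le\gamma-6\eta .$$

This holds for all $k$ at once, so $\hat w\ge q(\gamma-6\eta)$. The overall miscoverage is at most $(\gamma-6\eta)+6\eta=\gamma$. ∎

**Proof of Theorem 3.2.** Intersect the preceding event with $\{N\le m\}$ and $\{\hat\sigma\le C\}$. For large $n$ this removes probability at most $1/\log n\le\eta$. Now $\Lambda\lesssim1$.

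Fix $k\in\mathcal K$ with $k\ge k_0$, and write $q=q(\gamma-9\eta)$. The conditions on $\eta$ and $\zeta$ give $2r_k+12A^2\delta^2\le\eta$ for large $n$. Since $|\tilde\theta|\le|\theta|$, (11) gives $1-G_k(q+a_k)\le\gamma-8\eta$. Hence $w_k\le q+a_k$, and

$$\hat w\le q+2a_k .$$

It remains to bound $a_k$.

*Bound on $D_k$.* We have $\|\theta-\tilde\theta\|_2^2\le\|B\|_4^2\Pr(\mathcal G^c)^{1/2}\lesssim\delta$. By (10) and Lemma A.3, $D_k\lesssim\|\theta-\Pi_k\theta\|_2^2+\delta$.

*Bound on $\hat\rho$.* Any $M$ feasible in (3) satisfies $\|\mathsf P(M-M^\circ)\|\le60\Lambda\delta$. If $cc^\top\in\mathcal S$, this gives $\hat\rho-c^\top M^\circ c\lesssim\delta$ directly.

In general, let $M^*$ be the second moment matrix of $B-\Pi_{k_2}B$. Since $\|B-\tilde B\|_{4/3}\lesssim\delta$, Hölder's inequality gives $\|M^\circ-M^*\|\lesssim\delta$. Since $E[\epsilon\mid U]=0$, we have $\|M^*-(E\epsilon^2)e_0e_0^\top\|\le h_n$ and $E\epsilon^2\le E|B|^2\le\sigma_0^2$. Thus

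$$\sigma_0^{-2}\{M+(\sigma_0^2-E\epsilon^2)e_0e_0^\top\}$$

is feasible in (6) with $t\lesssim\delta+h_n$. As $c_0=0$, Lemma A.1 gives $\hat\rho\lesssim\omega(\delta+h_n)$.

*Collecting the bounds.* For $k\ge k_0$ we have $\ell_k\le k/k_0$. Therefore $\delta_k\le\eta^{-1/2}\{\zeta+k/(n\log n)\}$. Also $b_k^2\lesssim k/(n\log n)$. Lemmas A.1 and A.4 now give

$$a_k^2\lesssim\eta^{-3/2}\Big\{\|\theta-\Pi_k\theta\|_2^2+\frac{k}{n\log n}+\omega(n^{-1/2}+\zeta+h_n)\Big\},$$

with $h_n$ absent if $cc^\top\in\mathcal S$. Minimize over $k$. ∎

**Proof of Theorem 3.3.** Let $t=a\max(n^{-1/2},\zeta)$, where $a>0$ is small in terms of $(J,K,\eta)$. Let $M$ attain $\omega(t)$ and put $v(x)=x^\top Mx$. Then $|v-1|\le K^2t\le1/2$ on $\mathcal X$.

*An auxiliary model.* Set $h\equiv1$ if $\zeta\le n^{-1/2}$, and $h=1/v$ otherwise. Let $F_u$ be the law of $(X,\xi)$ with $X\sim P_u$ and $\xi\mid X\sim N(0,h(X)I_{J+1})$. In the auxiliary model, each site $u$ independently receives $(X,\xi)\sim F_u$, the coefficient error $\tau(M/2)^{1/2}\xi$, and independent $N(0,\tau^2/2)$ noise. Then

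$$R\mid U,X\sim N\big(0,\tau^2\{1+h(X)v(X)\}/2\big).$$

If $h=1/v$, the data have exactly the law in the theorem. If $h\equiv1$, the Kullback–Leibler divergence of the sample from that law is at most $nK^4t^2/8=K^4a^2/8$. For small $a$, the total variation distance is at most $\eta/2$ in both cases.

*Validity extends to the auxiliary model.* Let $F_u^\xi$ be the marginal law of $\xi$. Choose a measurable $\Psi$ such that $\Psi(u,Z)\sim F_u^\xi$ when $Z$ is uniform on $[0,1]$. Attach independent uniform variables $Z_g$ to the $k$-cells. For $u\in g$ define

$$\xi(u)=\Psi(u,Z_g),\qquad\Delta(u)=\tau(M/2)^{1/2}\xi(u),\qquad X\mid U=u\ \sim\ F_u(\cdot\mid\xi(u)).$$

Keep independent $N(0,\tau^2/2)$ noise. Each realization of $(Z_g)$ defines a law satisfying Assumptions 1 and 2. As $k\to\infty$, the $n+1$ sites fall in distinct cells with probability tending to one. The mixture of these laws therefore converges in total variation to the auxiliary model.

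We check Assumption 3. If $h\equiv1$, then $\Gamma=0$. Otherwise, write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance, so that $\Gamma\le2K^4H(F_u(\cdot\mid\xi),P_u)$. The triangle inequality, contraction of $H$ under marginalization, and $H^2\le\mathrm{KL}$ give

$$E_\xi H^2(F_u(\cdot\mid\xi),P_u)=H^2(F_u,P_u\otimes F_u^\xi)\le4H^2(F_u,P_u\otimes N(0,I))\le2(J+1)K^4t^2 .$$

Thus $E[\Gamma^2\mid(Z_g)]$ has mean at most $8(J+1)K^{12}a^2\zeta^2\le\zeta^2/2$. It is an average of $k$ independent, uniformly bounded variables, so it is at most $\zeta^2$ with probability tending to one. Letting $k\to\infty$ shows that (2) holds in the auxiliary model.

*Length.* In that model, given the data and the new site, $\theta$ is a mixture of normal variables with variances at least $\tau^2\omega(t)/3$. Its density is at most $1/\{\tau\sqrt{\omega(t)}\}$. Hence

$$1-\gamma\le\Pr\big\{|\hat C(U)|>\tfrac12\eta\tau\sqrt{\omega(t)}\big\}+\eta/2 .$$

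Transferring this probability to the law in the theorem costs at most $\eta/2$. Finally, $\omega(t)\ge(a/2)\,\omega(n^{-1/2}+\zeta)$ by Lemma A.1. ∎

**Proof of Theorem 3.4.** By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A positive semialgebraic function is asymptotic, as $t\downarrow0$, to a positive constant times a rational power of $t$ (see Bochnak et al., 1998, for both facts). Lemma A.1 puts the exponent in $[0,1]$ and shows that $\varrho=0$ exactly when $\omega(0)>0$.

*Part 1.* The matrix $M=L^\top L$ is feasible at $t=0$ exactly when $|Lx|=1$ on $\mathcal X$. Its value is $|Lc|^2$.

*Part 2.* If $cc^\top\in\mathcal S$, every feasible $M$ has $c^\top Mc=\langle cc^\top,\mathsf P(M-e_0e_0^\top)\rangle\le t$. For the second claim, $cc^\top$ is the second divided difference of $z\mapsto(x+zc)(x+zc)^\top$ at any three points.

*Part 3.* Write $x(z)=(1,z,\dots,z^J)^\top$. Every strictly positive polynomial $f$ of degree exactly $2J$ equals $x(z)^\top Mx(z)$ for some positive definite $M$. Indeed, $f-a\sum_{i=0}^Jz^{2i}$ is nonnegative for small $a>0$, and so is a sum of squares.

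If $\mathcal Z$ has at most $2J$ points, take a monic polynomial $g$ of degree $2J$ that vanishes on $\mathcal Z$. Applying the observation to $1+ag$, with $a>0$ small, gives $\omega(0)>0$.

Now let $\mathcal Z$ have at least $2J+1$ points. Represent $1+z^{2J}$ by $M\succ0$. The matrix with entries $w^{i+l}M_{il}$ represents $1+(wz)^{2J}$, so it is feasible at $t=w^{2J}$. Hence $\omega(t)\ge M_{jj}t^{j/J}$.

Conversely, let $M$ be feasible at $t\le1$. By interpolation, the coefficients of $x(z)^\top Mx(z)-1$ are $O(t)$. The vector polynomial $M^{1/2}x(z)$ is therefore $O(1)$ on $|z|\le t^{-1/(2J)}$. After rescaling this interval to $[-1,1]$, equivalence of norms shows that its coefficient $M^{1/2}e_j$ is $O(t^{j/(2J)})$. Thus $M_{jj}=O(t^{j/J})$. ∎

**Proof of Theorem 3.5.** *Upper bound.* Assumption 4 holds on $\mathcal F_s$ with $\sigma_0$ depending only on $\tau$. The Poincaré inequality, in its fractional form when $s<1$, gives $\|\Delta-\Pi_k\Delta\|_2\lesssim k^{-(s\wedge1)/2}$.

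In Theorem 3.2 take $k\asymp(n\log n)^{1/(1+s)}$ if $s<1$, and $k\asymp k_0$ otherwise. The minimum there is then $O(\mathcal R_n)$. Also $h_n\lesssim n^{-(s\wedge1)}$. If $s\ge1/2$, this is $O(n^{-1/2})$. If $s<1/2$ and $\varrho=1$, it contributes $O(n^{-s/2})=O(\mathcal R_n)$.

*Lower bound.* Theorem 3.3 gives the first term of $\mathcal R_n$, which dominates when $s\ge1$. Let $s<1$ and $\iota=\min(\eta,\gamma-9\eta)/4$. We construct two priors that the data cannot distinguish. Under one, most of the surface has no error. Under the other, most of it has a uniformly distributed error.

*Two amplitude laws.* Let $f$ be the density proportional to $(1+|z|)^{-4-2/s}$. Let $\phi$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Write $\nu_0$ for the point mass at zero and $\nu_b$ for the uniform law on $[0,b]$.

The function $d_b=(\nu_b-\nu_0)*\phi$ integrates to zero. For $b\le1$ it satisfies $|d_b(z)|\le b\sup_{|y-z|\le1}|\phi'(y)|$. Fix $b>0$ so small that $|d_b|\le\iota f$. Then

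$$H_0=(1-\iota)\nu_0+\iota f\,dz,\qquad H_1=(1-\iota)\nu_b+\{\iota f-(1-\iota)d_b\}\,dz$$

are probability laws with finite variance.

The Fourier transform of $H_1-H_0$ vanishes on $[-1,1]$, and it and its derivative are bounded. By Cauchy–Schwarz and Plancherel, any function $g$ satisfies $\|g\|_{L^1}\lesssim\|\hat g\|_{L^2}+\|\hat g'\|_{L^2}$. It follows that

$$\|(H_1-H_0)*N(0,v)\|_{L^1}\lesssim e^{-v/4}\qquad(v\ge1).\tag{12}$$

*Two priors on surfaces.* Let $k$ be the smallest power of four with $k^{1+s}\ge n\log n$. Put $r=ak^{-s/2}$, where $a>0$ is a small constant. Fix a smooth function with values in $[0,1]$ that is supported inside $\mathcal D$ and equals one on area at least $1-\iota$. Let $\varphi_g$ be its rescaled copy on the cell $g$. Under prior $j\in\{0,1\}$, set

$$\Delta=rc\sum_g\xi_g\varphi_g,\qquad\xi_g\overset{\text{iid}}\sim H_j,$$

with $X\mid U\sim P_U$ and independent $N(0,\tau^2)$ noise. Every realization satisfies Assumptions 1–3.

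Given the sites and covariates, the data in cell $g$ reduce by sufficiency to one $N(\xi_g,v_g)$ observation, where

$$v_g^{-1}=\tau^{-2}r^2\sum_i\varphi_g(U_i)^2(c^\top X_i)^2 .$$

Here $v_g=\infty$ means that the cell carries no information. With probability tending to one, every cell contains at most $2n/k$ sites. On this event $v_g\ge\tau^2\log n/(2K^2a^2)\ge8\log n$. By (12), the data laws under the two priors are at total variation distance $O(kn^{-2})+o(1)=o(1)$.

*Length under prior 1.* Replace the amplitude at the new site by an independent copy, leaving the data unchanged. The total variation distance between $N(z,v)$ and $N(z',v)$ is at most $|z-z'|/\sqrt v$. The joint law of the data, the site and the target therefore changes by $o(1)$.

After the replacement, the site lies where $\varphi_g=1$ and the amplitude is drawn from the component $\nu_b$, except with probability at most $2\iota$. In that case $\theta$ is uniform on $[0,rb]$ independently of $\hat C(U)$. Validity now gives

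$$\Pr\{|\hat C(U)|>\iota rb\}\ge1-\gamma-3\iota-o(1).\tag{13}$$

The same bound holds under prior 0, because the two data laws are at distance $o(1)$.

*Conclusion under prior 0.* The following three statements hold with probability tending to one.

- Interpolation between $L^2$ and $H^1$ gives $\|\Delta\|_{H^s}^2\lesssim a^2k^{-1}\sum_g\xi_g^2$. For small $a$, the law of large numbers then gives $\|\Delta\|_{H^s}\le1$.
- We have $\sup|\Delta|\le1$, since $\Pr(r\max_g|\xi_g|>1)\lesssim kr^{3+2/s}\to0$.
- At most a fraction $2\iota$ of the cells have $\xi_g\ne0$, so $q(\gamma-9\eta)=0$.

Hence some realization belongs to $\mathcal F_s$, has oracle half-width zero, and satisfies (13). Since $3\iota<\eta$ and $r\asymp(n\log n)^{-s/(2s+2)}$, this gives the second term of $\mathcal R_n$. Taking the larger of the two lower bounds completes the proof. ∎
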